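# EXTRAGRADIENT METHODS HAVE OPTIMAL ORDER FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH ANY MODULUS OF CONTINUITY IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how accurately a pseudomonotone variational inequality in an infinite-dimensional real Hilbert space can be solved with $N$ evaluations of its operator. Suppose that the operator has a concave modulus of continuity $\omega$, that some solution has norm at most $R$, and that the feasible set is the whole space or the ball of radius $R$. Then the optimal worst-case residual has order $\omega(R/\sqrt N)$. The lower bound loses no logarithmic factor for any modulus, including the Lipschitz one. It holds for randomized methods, even if they evaluate the operator at finitely many points in each of $N$ rounds. For bilevel problems with a strongly monotone Lipschitz upper level, an Armijo-type method attains this order for the best lower-level residual without knowing $\omega$, all linesearch trials being counted. Under the usual weak lower semicontinuity condition it also converges strongly.

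**Key Words and Phrases:** Bilevel variational inequality problem, extragradient method, pseudomonotone mapping, non-Lipschitz operator, modulus of continuity, oracle complexity.

**2020 Mathematics Subject Classification:** 65K15, 90C60, 47J20.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $M,F:\mathcal H\to\mathcal H$. We consider the variational inequality problem

$$\text{find } y^*\in C \text{ such that } \langle My^*,z-y^*\rangle\ge0\quad\forall z\in C, \tag{VIP}$$

with solution set $\mathrm{VI}(C,M)$, and the bilevel problem

$$\text{find } x^*\in \mathrm{VI}(C,M) \text{ such that } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in \mathrm{VI}(C,M). \tag{BVIP}$$

The standard tools for (VIP) are the extragradient method of Korpelevich [9] and its variants due to Tseng [19], Censor, Gibali and Reich [3], and He [8]. With an Armijo linesearch, methods of this type also handle operators that are only pseudomonotone and uniformly continuous [1, 18]. Qin, Petruşel, Tan and Yao [14] combined them with inertia and with Yamada's hybrid steepest descent method [21] in order to solve (BVIP) for this class. They assessed efficiency through numerical experiments.

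For monotone operators there is an extensive complexity theory. In the Lipschitz case, lower bounds are given in [10, 13], and anchoring reduces the unconstrained residual to the optimal order $1/N$ [23]. Hölder continuous operators are treated in [11, 17, 4, 22], and lower bounds for $(L_0,L_1)$-Lipschitz operators appear in [15].

For pseudomonotone operators, the closest work is that of Dang and Lan [5]. They showed that extragradient methods find an $\varepsilon$-solution in $O(\varepsilon^{-2})$ iterations for Lipschitz operators, and in $O(\varepsilon^{-2/\nu})$ iterations for $\nu$-Hölder operators. We know of no published lower bound for this class beyond those inherited from monotone problems. This leaves open whether inertia, anchoring or a better linesearch can give an acceleration. *What is the best rate that any method can guarantee for pseudomonotone, uniformly continuous operators?*

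We answer this question for every concave modulus of continuity $\omega$. Let $\mathcal H$ be infinite-dimensional, let some solution have norm at most $R$, and let $C$ be $\mathcal H$ or the ball of radius $R$. Theorem 3.3 shows that the optimal worst-case residual $\mathcal E_N$ after $N$ evaluations satisfies

$$c\,\omega\big(R/\sqrt N\big)\le \mathcal E_N\le 6\,\omega\big(R/\sqrt N\big)$$

with an absolute constant $c>0$. The main result is the lower bound, Theorem 3.2, which also covers randomized and parallel methods. Thus no modification of the extragradient method improves its worst-case order on this class. Theorem 3.1 shows that the same order can be reached for the lower-level residual of (BVIP), with $F$ strongly monotone and Lipschitz, without knowledge of $\omega$.

The upper bounds follow the arguments of [19, 5, 14], with an added count of the linesearch trials. For the lower bound we use the classical plan of revealing coordinates gradually [12], in the robust form of [20, 2]. We also use smoothed maxima with offsets, as in [7], and nested families of convex sets, whose study goes back to de Finetti [6]. The new ingredient is a multiscale family of convex sets whose normal field is Lipschitz with an absolute constant, and which reveals $n$ coordinates gradually within distance $O(\sqrt n)$.

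Section 2 fixes the model and collects auxiliary facts. Section 3 contains the algorithm, the construction and the complexity theorems. Section 4 treats particular moduli, and Section 5 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $B_R$ for the closed ball of radius $R$ about $0$. We use the following notions.

(i) $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in\mathcal H$. Multiplication by a positive function preserves this property. If $M$ is also continuous, then by Minty's lemma $\mathrm{VI}(C,M)$ is the closed convex set of all $z\in C$ with $\langle Mu,u-z\rangle\ge0$ for every $u\in C$.

(ii) A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Then $\omega(r)/r$ is nonincreasing. The operator $M$ *has modulus* $\omega$ if $\|Mx-My\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous operator on $\mathcal H$ has a modulus.

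(iii) The *residual* and the *gap* at $y\in C$ are
$$\operatorname{res}(y)=\operatorname{dist}\big(0,My+N_C(y)\big),\qquad \operatorname{gap}(y)=\sup_{u\in C}\langle My,y-u\rangle .$$
For $C=\mathcal H$ we have $\operatorname{res}(y)=\|My\|$. For $C=B_R$ we have $\operatorname{gap}(y)\le2R\operatorname{res}(y)$.

(iv) An *$N$-round method* chooses a finite list of points of $\mathcal H$ in each of $N$ rounds and receives the values of $M$ at these points. It then outputs a point of $C$. Its choices are arbitrary measurable functions of a random seed and of the earlier answers. It is *sequential* if each list has one point.

**Lemma 2.1.** *Let $M$ be pseudomonotone, $w\in\mathcal H$ and $\chi>0$. Put*
$$y=P_C(w-\chi Mw),\qquad r=\|w-y\|,\qquad \xi=\frac{w-y}{\chi}+My-Mw. \tag{2.1}$$

*(i) $\xi\in My+N_C(y)$, so that $\operatorname{res}(y)\le\|\xi\|$.*

*(ii) As functions of $\chi$, $r$ is nondecreasing and $r/\chi$ is nonincreasing.*

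*(iii) Suppose that*
$$\chi\|Mw-My\|\le r/2. \tag{Ar}$$
*Then $\|w-\chi\xi-u\|^2\le\|w-u\|^2-\frac34r^2$ for every $u\in\mathrm{VI}(C,M)$.*

*Proof.* These facts are standard. Part (i) is the characterization of the projection. For two steps $\chi,\chi'$, the monotonicity of $N_C$ and the Cauchy–Schwarz inequality give $(r-r')(r/\chi-r'/\chi')\le0$, which implies (ii). Finally,
$$\|w-\chi\xi-u\|^2=\|w-u\|^2-r^2+\chi^2\|Mw-My\|^2-2\chi\langle\xi,y-u\rangle,$$
and $\langle\xi,y-u\rangle\ge\langle My,y-u\rangle\ge0$. This proves (iii). □

**Lemma 2.2** ([21])**.** *Let $F$ be $\beta$-strongly monotone and $L_F$-Lipschitz, and let $0<\gamma<2\beta/L_F^2$. Put $\tau=1-\sqrt{1-\gamma(2\beta-\gamma L_F^2)}\in(0,1]$. Then $I-\alpha\gamma F$ is $(1-\alpha\tau)$-Lipschitz for $0<\alpha\le1$.*

**Lemma 2.3** ([16])**.** *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nd_n$. Suppose that $\limsup_k d_{n_k}\le0$ along every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

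The construction uses two smoothings of a maximum. The first is the convex increasing function $\sigma(u)=\log(1+e^u)$. Since $\sigma'=1-e^{-\sigma}$, we have
$$0<\sigma'\le\min\{1,\sigma\},\quad \sigma''\le\sigma',\quad \sigma\sigma''\le1,\quad \sigma^2(1-\sigma'^2)\le2,\quad u=\sigma(u)+\log\sigma'(u). \tag{2.2}$$

The second is defined, for a vector $z$ of any finite length, by
$$G_k(z)=\max\Big\{\langle a,z\rangle-2^{-k-1}\|a\|^2:\ a\ge0,\ \sum_i a_i\le1\Big\}.$$
It is convex and nonnegative, and
$$(\max_i z_i)_+-2^{-k}\le G_k(z)\le(\max_i z_i)_+. \tag{2.3}$$
Its gradient is the maximizer $a$ and is $2^k$-Lipschitz. The maximizer has the form $a_i=2^k(z_i-\lambda)_+$ with $\lambda\ge0$ and $\lambda\ge\max_l z_l-2^{-k}$. Hence
$$a_i=0\quad\text{if } z_i\le0\ \text{ or }\ z_i\le\max_l z_l-2^{-k}. \tag{2.4}$$
Deleting such entries changes neither $G_k(z)$ nor the other components of $a$.

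## 3. Main results

We work with the following conditions.

(C1) $C$ is closed and convex, and $\mathrm{VI}(C,M)\ne\emptyset$.

(C2) $M$ is pseudomonotone on $\mathcal H$ and has modulus $\omega$.

(C3) $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz on $\mathcal H$.

(C4) If $y_n\in C$ and $y_n\rightharpoonup z$, then $\|Mz\|\le\liminf_n\|My_n\|$.

These are the assumptions made on the problem in [14]. Under (C1)–(C3), problem (BVIP) has a unique solution $x^*$.

### 3.1. An Armijo-type algorithm for the bilevel problem

A *trial* at $w$ with step $\chi$ computes the quantities (2.1). The step is *admissible* if (Ar) holds.

---

**Algorithm 3.1** Inertial Tseng method with a two-way linesearch.

**Initialization:** Choose $\delta>0$, $\gamma\in(0,2\beta/L_F^2)$ and $x_0,x_1\in\mathcal H$. Put $\chi_0=\delta$ and $\alpha_n=1/(n+1)$. For $n\ge1$ do the following.

**Step 1.** Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$, with any $\vartheta_n\ge0$ such that $\|w_n-x_n\|\le\alpha_n^2$.

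**Step 2.** Make a trial at $w_n$ with $\chi=\chi_{n-1}$. If $\chi$ is not admissible, halve it until it is. Otherwise, double it as long as $2\chi\le\delta$ and $2\chi$ is admissible. Denote the resulting step by $\chi_n$ and its quantities (2.1) by $y_n,r_n,\xi_n$.

**Step 3.** Put $z_n=w_n-\chi_n\xi_n$ and $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

---

**Remark 3.1.** The norm in (Ar) matters. Algorithms 3.2 and 3.3 of [14] use instead the test $\chi\langle Mw-My,w-y\rangle\le\mu r^2$. If $M$ is the rotation of $C=\mathbb R^2$ through a right angle, that test accepts $\chi=2$, and then $\|z_n\|=\sqrt{13}\,\|w_n\|$. With $F=I$, $\gamma=1$, $\|x_1\|\ge1$, and $\alpha_n$, $w_n$ as above, the iterates diverge. We do not use the convergence theorems of [14].

**Theorem 3.1.** *Assume (C1)–(C3). Then Algorithm 3.1 is well defined. For every $N\ge2$, one of the trials made within the first $N$ evaluations of $M$ satisfies*
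$$\operatorname{res}(y)\le\|\xi\|\le Q\,\omega(N^{-1/2}).$$
*The constant $Q$ depends only on $\omega,\delta,\gamma,\beta,L_F$ and on upper bounds for $\|x_1-x^*\|$ and $\|Fx^*\|$. If (C4) also holds, then $x_n\to x^*$ in norm.*

*Proof.* The constants $Q_i$ below have the same dependence as $Q$.

**Claim 1.** *Step 2 terminates, and $r_n/\chi_n\le\max\{4\omega(r_n),r_n/\delta\}$.*

If $w_n\notin C$, then $r\ge\operatorname{dist}(w_n,C)>0$, so small steps are admissible. Let $w_n\in C$. A trial with $r=0$ is admissible. Otherwise Lemma 2.1(ii) keeps $r/\chi$ away from zero as $\chi\downarrow0$, while $\|Mw_n-My\|\to0$. So Step 2 terminates.

If $\chi_n<\delta$, the step $2\chi_n$ is not admissible. Its displacement $r'\in[r_n,2r_n]$ then satisfies $r'<4\chi_n\omega(r')$. Since $\omega(r)/r$ is nonincreasing, $r_n/\chi_n\le4\omega(r_n)$.

**Claim 2.** *There are $Q_1\ge4$ and $Q_2$ such that, for all $n\ge1$ and $i\ge0$,*
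$$\tfrac23\|\xi_n\|\le r_n/\chi_n\le Q_1\omega(r_n),\qquad \sum_{2^i\le n<2^{i+1}}r_n^2\le Q_2. \tag{3.1}$$

Lemmas 2.1 and 2.2 give
$$\|x_{n+1}-x^*\|\le(1-\alpha_n\tau)\|x_n-x^*\|+\alpha_n(1+\gamma\|Fx^*\|).$$
Hence $x_n,w_n,z_n$ and $r_n$ are bounded. On a bounded interval, $r$ is at most a constant multiple of $\omega(r)$. So Claim 1 and (Ar) give the first part of (3.1).

With $s_n=\|x_n-x^*\|^2$, the same lemmas give
$$s_{n+1}\le(1-\alpha_n\tau)s_n-\tfrac38r_n^2+2\alpha_n\gamma\langle Fx^*,x^*-x_{n+1}\rangle+Q_0\alpha_n^2. \tag{3.2}$$
Summing over $2^i\le n<2^{i+1}$, where $\sum\alpha_n\le1$, gives the second part.

**Claim 3.** *The stated rate holds.*

Let $0<\rho\le1$, and suppose that all trials within the first $N$ evaluations have $\|\xi\|>2Q_1\omega(\rho)$. Put $\chi_*=\rho/(Q_1\omega(\rho))$.

An inadmissible trial has $r/\chi<2\omega(r)$ and $\|\xi\|\le3\omega(r)$. It therefore has $r>\rho$ and $\chi>\chi_*$. If $\ell$ iterations have been completed, then (3.1) gives
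$$r_n>\rho,\qquad \chi_*\le\chi_n\le\chi_*r_n/\rho\qquad(1\le n\le\ell).$$

Iteration $n$ uses at most $3+|\log_2(\chi_n/\chi_{n-1})|$ evaluations. The unfinished iteration uses at most $3+\log_2^+(\delta/\chi_*)$. Thus
$$N\le3(\ell+1)+2\log_2^+(\delta/\chi_*)+2\sum_{n\le\ell}r_n/\rho .$$
By (3.1), $\ell\le4Q_2/\rho^2$ and $\sum_{n\le\ell}r_n\le4\sqrt{Q_2\ell}$. Also $\delta/\chi_*\le\delta Q_1\omega(1)/\rho$. Hence $N\le Q_3/\rho^2$. Taking $\rho=\sqrt{2Q_3/N}$ proves the rate for $N\ge2Q_3$.

For smaller $N$, use the first trial. Since $x^*=P_C(x^*-\delta Mx^*)$, it has $r\le2\|w_1-x^*\|+\delta\omega(\|w_1-x^*\|)$. This bounds $\|\xi\|$, and it suffices to enlarge $Q$.

**Claim 4.** *Under (C4), $s_n\to0$.*

Take a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. By (3.2) and (3.1), $r_n\to0$, $\xi_n\to0$ and $x_{n+1}-y_n\to0$ along it. Suppose that $y_n\rightharpoonup z$ along a further subsequence. We show that $z\in\mathrm{VI}(C,M)$, which is clear if $Mz=0$.

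Otherwise $\liminf\|My_n\|>0$ by (C4). For $u\in C$ put
$$u_n=u+\|\xi_n\|\,\|u-y_n\|\,\frac{My_n}{\|My_n\|^2}.$$
Then $u_n\to u$ and $\langle My_n,u_n-y_n\rangle\ge0$. Pseudomonotonicity gives $\langle Mu_n,u_n-y_n\rangle\ge0$, so $\langle Mu,u-z\rangle\ge0$. Thus $z\in\mathrm{VI}(C,M)$.

It follows that $\limsup\langle Fx^*,x^*-x_{n+1}\rangle\le0$ along the original subsequence. Now apply Lemma 2.3 to (3.2). □

### 3.2. A shrinking family of convex sets

The hard operator will be the normal field of a shrinking family of convex sets $S_t=\{\Phi_t\le22\}$. Membership in $S_t$ will force roughly the first $t$ coordinates to be large. To make the field Lipschitz, we need the speed $\partial_t\Phi_t$ to have a Lipschitz logarithm.

The two obvious choices both fall short. Forcing coordinate $j$ with a term $(1-x_j)_+^2$ violates the speed condition. A term $e^{-x_j}$ satisfies it, but $n$ such terms have a bounded sum only when most coordinates are at least of order $\log n$.

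We therefore use three terms. The first, $W$, keeps $x$ close to a nonincreasing vector. The second, $Z_0$, forces blocks of coordinates at all dyadic scales. The third, $\Pi$, supplies speed where the speed of $Z_0$ vanishes. It does so by looking at later coordinates without revealing them.

Fix $n\ge3$, and let $2^{m-1}\le n<2^m$. We work in $\mathbb R^{5n}$, with $t\in[0,n]$ and $j\in\{1,\dots,n\}$. Put
$$\eta=2^{-m-3},\qquad \lambda_k=(k+1)^2,\qquad \phi_j(t)=\min\{1,(t-j+1)_+\},$$
$$\theta_0=300,\qquad \theta_{k+1}=\theta_k+300(k+1)^32^{-k/2},\qquad \Theta=\lim_k\theta_k<\infty .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

*The first term.* Let $K=\{y:\ y_1\ge\dots\ge y_{5n}\ge0\}$ and
$$W(x)=\tfrac12\operatorname{dist}^2\big(x,\,K+[-\eta,\eta]^{5n}\big).$$

*The second term.* The *level* of $j$ is the integer $k\in\{0,\dots,m-1\}$ such that $j$ is an odd multiple of $2^k$. For $j$ of level $k$ put
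$$I_j=\{i\ge1:\ j-2^{k+1}<i\le j-2^k\},\qquad U_j(x)=\Big(\sum_{i\in I_j}(\theta_k-x_i)_+^2\Big)^{1/2},$$
$$q_j=\big(\sigma(U_j-16-2k)-\sigma(-2k)\big)_+,\qquad q_j'=\sigma'(U_j-16-2k).$$
The set $I_j$ is empty if $j=2^k$ and has $2^k$ elements otherwise. We have $q_j>0$ exactly when $U_j>16$, and
$$U_j-17-2k\le q_j\le U_j. \tag{3.3}$$
Starting from $Z_m=0$, define for $k=m-1,\dots,0$
$$Y_k=\lambda_k\,\sigma\Big(\frac{Z_{k+1}}{\lambda_k}-161\Big),\qquad Z_k=\Big(\lambda_k^2+Y_k^2+\sum_{j\text{ of level }k}\phi_j(t)\,q_j^2\Big)^{1/2}. \tag{3.4}$$

*The third term.* For $1\le k\le m$, let $\operatorname{av}_{k,j}(x)$ be the mean of $x_i$ over $j+2^k<i\le j+2^{k+1}$. Let $P_{k,j}(x)$ be the value of $G_k$ at the vector with entries
$$\theta_k-\operatorname{av}_{k,j}(x)\qquad\text{and}\qquad \Theta\,(3-i2^{-k-1}-x_{j+i}),\quad 1\le i\le2^{k+1}. \tag{3.5}$$
We call these the *mean entry* and the *coordinate entries*. Put $P_{m+1,j}=1$ and
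$$\pi_j=\sum_{k=1}^{m+1}16^{-k}P_{k,j},\qquad \Pi=\sum_j\phi_j(t)\,\pi_j .$$

Finally, with an absolute constant $\zeta\in(0,1]$ to be chosen in Lemma 3.5, let
$$\Phi_t=W+Z_0+\zeta\Pi,\qquad S_t=\{x:\ \Phi_t(x)\le22\}.$$

Each $Z_k$ is the Euclidean norm of a vector of nonnegative convex functions of $x$. Hence $\Phi_t$ is convex. Each $U_j$ is the distance to a convex set, so $q_j^2$ and $\Phi_t$ have locally Lipschitz gradients. Since $\pi_j>0$, the value $\Phi_t(x)$ is continuous and strictly increasing in $t$.

If all $\phi_jq_j^2$ vanish, downward induction gives $Z_k\le2\lambda_k$. In particular $\Phi_0-W$ is a constant not exceeding $2$. At $\bar x=(\Theta,\dots,\Theta)$, the functions $W$, $q_j^2$ and $P_{k,j}$ ($k\le m$) vanish together with their gradients. Therefore
$$\Phi_t(\bar x)\le3,\qquad \nabla\Phi_t(\bar x)=0\qquad(0\le t\le n). \tag{3.6}$$

In Lemmas 3.1–3.4 we fix $t$ and $x\in S_t$. Write the projection of $x$ onto $K+[-\eta,\eta]^{5n}$ as $y+e$, with $y\in K$ and $\|e\|_\infty\le\eta$. Since $W(x)\le22$ and $\eta\sqrt{5n}\le1$,
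$$\|x-y\|\le8,\qquad \langle\nabla W(x),y'-y\rangle\le0\quad\forall y'\in K. \tag{3.7}$$
Call $j$ *active* if $j\le\lceil t\rceil$ and $q_j(x)>0$. Put $T_k=\{i:\ 2^k\le\lceil t\rceil-i<10\cdot2^k\}$.

**Lemma 3.1.** *(i) For every $k\ge0$, $y_i\ge\theta_k$ whenever $1\le i\le t-2^{k+3}$.*

*(ii) Each level has at most four active indices. An active $j$ of level $k$ satisfies $y_{j-2^k}<\theta_k$, $I_j\subset T_k$ and $q_j\lesssim(k+1)^3$.*

*(iii) For each active $j$, let $h_j$ be a vector supported in $T_k$, where $k$ is the level of $j$. Then $\|\sum_jh_j\|^2\le16\sum_j\|h_j\|^2$.*

*Proof.* (i) Let $1\le i\le t-2^{k+3}$, and let $j$ be the largest odd multiple of $2^{k+1}$ not exceeding $t$. Then $\phi_j(t)=1$ and $j-2^{k+2}>i$. So all $2^{k+1}$ elements of $I_j$ exceed $i$.

If $y_i<\theta_k$, then (3.7) gives $U_j\ge300(k+1)^3-8$, and (3.3) gives $q_j\ge273(k+1)^3$. On the other hand, $Z_{l+1}\le Z_l+161\lambda_l$ for all $l$, because $\sigma(u)\ge u$. Thus $q_j\le Z_{k+1}\le22+161(k+1)^3$, a contradiction.

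(ii) An active $j$ has $U_j>16$. By (3.7), $y_i<\theta_k$ for some $i\in I_j$, so $y_{j-2^k}<\theta_k$. Part (i) gives $t-7\cdot2^k<j<t+1$. This interval contains at most four odd multiples of $2^k$, and the same inequalities give $I_j\subset T_k$.

If $k\ge4$, every $i\in I_j$ satisfies $i\le t-2^{k-1}$, so $y_i\ge\theta_{k-4}$. Then
$$q_j\le U_j\le2^{k/2}(\theta_k-\theta_{k-4})+8\lesssim(k+1)^3.$$
For $k\le3$, use $y\ge0$ instead.

(iii) Each coordinate lies in at most four of the sets $T_k$, hence in the supports of at most sixteen of the $h_j$. □

To differentiate (3.4), put
$$\sigma_k'=\sigma'(Z_{k+1}/\lambda_k-161),\qquad \mu_k=Y_k\sigma_k'/Z_k\in(0,1),\qquad \Gamma_k=\mu_0\cdots\mu_{k-1},$$
with $\Gamma_0=1$. For an active $j$ of level $k$ put
$$b_j=\phi_jq_jq_j'/Z_k,\qquad p_j=\Gamma_kb_j,\qquad g_j=-\nabla U_j .$$
Each $g_j$ is a nonnegative unit vector supported in $I_j$. Write $p=(p_j)$. With sums taken over active indices,
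$$\nabla Z_0=-\sum_jp_jg_j,\qquad \sum_{j\text{ of level }k}b_j^2\le1-\mu_k^2. \tag{3.8}$$

**Lemma 3.2.** *We have $\|\nabla Z_0\|\le4\|p\|\le4$, and $\|\nabla\log(\Gamma_k/Z_k)\|\le24$ for $k<m$. Moreover, $\nabla Z_0$ is Lipschitz on $S_t$ with an absolute constant.*

*Proof.* By (3.8), $\|p\|^2\le\sum_k(\Gamma_k^2-\Gamma_{k+1}^2)\le1$. Lemma 3.1(iii) then gives the first assertion. The same argument, started at level $k$, gives $\|\nabla Z_k\|\le4$.

Since $Z_k\ge\lambda_k$, (2.2) yields $\|\nabla\log\mu_k\|\le12/\lambda_k$. As $\sum12/\lambda_k<20$, the second assertion follows.

Now differentiate $\nabla Z_0=\sum_j\phi_j(\Gamma_k/Z_k)\nabla(q_j^2/2)$ in a direction $h$. At almost every point, only active indices contribute. The terms in which $\Gamma_k/Z_k$ is differentiated have a sum of norm at most $96\|h\|$, by Lemma 3.1(iii).

For the remaining terms, $\|\nabla^2U_j\|\le1/U_j$ and (2.2) give $\|\nabla^2(q_j^2/2)\|\le3$. Their sum therefore has norm at most $\sum_k12\|h\|/\lambda_k$. These bounds hold almost everywhere on $S_t$, which is convex and has nonempty interior by (3.6). □

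The recursion (3.4) is designed to prevent the gradient from becoming small when many levels are active at once. This is the content of the next lemma.

**Lemma 3.3.** *There is an absolute $c_1>0$, independent of $\zeta$, such that $\|\nabla(W+Z_0)\|\ge c_1$ whenever $W+Z_0\ge21$ at $x\in S_t$.*

*Proof.* **Claim 1.** *If $Z_0\ge20$, then $\|p\|\gtrsim1$.*

We have $Y_k\ge\mu_kZ_k$ and $\sigma_k'\ge\mu_k$. If $\mu_k\ge1/2$, the last identity in (2.2) gives
$$Z_{k+1}=161\lambda_k+Y_k+\lambda_k\log\sigma_k'\ge\mu_kZ_k+160\lambda_k .$$
Hence, as long as $\Gamma_k\ge1/2$,
$$Z_k\ge\tfrac12\Big(20+160\sum_{l<k}\lambda_l\Big)\ge10(k+1)^3. \tag{3.9}$$
Since $Z_m=0$, there is a first index $k^*\le m$ with $\Gamma_{k^*}<1/2$.

Let $j_0=\lceil t\rceil$ have level $k_0$. Put $\epsilon=\phi_{j_0}q_{j_0}^2/Z_{k_0}^2$ if $k_0<k^*$, and $\epsilon=0$ otherwise. Consider the identity
$$Z_k^2(1-\mu_k^2)=\lambda_k^2+Y_k^2(1-\sigma_k'^2)+\sum_{j\text{ of level }k}\phi_jq_j^2 .$$
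By (2.2), the middle term is at most $2\lambda_k^2$. Every active $j\ne j_0$ has $\phi_j=1$, and so $q_j^2\le Z_k^2b_j^2+2$, again by (2.2). Multiply the identity by $\Gamma_k^2/Z_k^2$ and sum over $k<k^*$. Using (3.9), we obtain
$$\frac34\le1-\Gamma_{k^*}^2\le\|p\|^2+\epsilon+\sum_{k\ge0}\frac{11}{100(k+1)^2}\le\|p\|^2+\epsilon+\frac14 .$$

If $\epsilon\le1/4$, then $\|p\|\ge1/2$. Otherwise $q_{j_0}\ge Z_{k_0}/2\ge5$, so $q_{j_0}'\ge1/2$. By (3.9) and Lemma 3.1(ii),
$$p_{j_0}=\Gamma_{k_0}\,\epsilon\,q_{j_0}'\,\frac{Z_{k_0}}{q_{j_0}}\ge\frac{Z_{k_0}}{16\,q_{j_0}}\gtrsim1 .$$

**Claim 2.** *$\|\nabla(W+Z_0)\|\ge\|p\|/40$.*

For an active $j$ of level $k$, let $v_j$ have coordinates $(\theta_k-y_i)_+/U_j$ for $i\le j-2^k$, and zero afterwards. Then $y+U_jv_j\in K$, so $\langle\nabla W,v_j\rangle\le0$ by (3.7).

The restriction of $v_j$ to $I_j$ differs from $g_j$ by at most $8/U_j\le1/2$ in norm. Thus $\langle g_j,v_j\rangle\ge1/2$.

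By Lemma 3.1(i), $v_j$ is supported in $(t-2^{k+3},\,j-2^k]$. This interval has at most $8\cdot2^k$ integers, all in $T_k$. The coordinates of $v_j$ are nondecreasing there, so $\|v_j\|\le\frac32\sqrt8<5$.

Put $v=\sum_jp_jv_j$. Lemma 3.1(iii) gives $\|v\|\le20\|p\|$. All the vectors $g_j$ and $v_j$ are nonnegative, so
$$-\langle\nabla(W+Z_0),v\rangle\ge\sum_jp_j^2\langle g_j,v_j\rangle\ge\tfrac12\|p\|^2 .$$
This proves Claim 2.

If $Z_0\ge20$, the two claims prove the lemma. Otherwise $W\ge1$, and then
$$1\le\sqrt{2W}=\|\nabla W\|\le\|\nabla(W+Z_0)\|+4\|p\|\le161\|\nabla(W+Z_0)\|. \qquad\square$$

**Lemma 3.4.** *(i) $\|\nabla\pi_j\|\le16\Theta\,\pi_j$ for every $j$.*

*(ii) If $j$ is active and has level $k$, then $\pi_j\ge e^{-4k}/16$.*

*(iii) On $S_t$, the quantities $\Pi$, $\|\nabla\Pi\|$ and the Lipschitz constant of $\nabla\Pi$ are bounded by an absolute constant independent of $\zeta$.*

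*Proof.* By (3.7), $|\operatorname{av}_{k,j}(x)-\operatorname{av}_{k,j}(y)|\le8\cdot2^{-k/2}$. Since $y$ is nonincreasing, (2.3) gives, for $0\le k<m$,
$$y_{j+2^{k+1}}<\theta_k+8\cdot2^{-k/2}\ \Longrightarrow\ P_{k+1,j}\ge\theta_{k+1}-\theta_k-17\cdot2^{-k/2}\ge2^{-k/2}. \tag{3.10}$$
Together with Lemma 3.1(ii) and $16\sqrt2<e^4$, this proves (ii).

For (i), it suffices to show that $\|\nabla P_{k,j}\|\le\Theta P_{k+1,j}$ for $1\le k\le m$. We always have $\|\nabla P_{k,j}\|\le\Theta$, which settles $k=m$. For $k<m$ there are three cases.

- Some coordinate entry in (3.5) is positive. Then $x_{j+i}<3$ for some $i\le2^{k+1}$, so $y_{j+2^{k+1}}<11$ and $\operatorname{av}_{k+1,j}(x)<19$. Thus $P_{k+1,j}\ge1$.
- Only the mean entry is positive. Then $\|\nabla P_{k,j}\|\le2^{-k/2}$ by (2.4), and (3.10) applies.
- No entry is positive. Then $\nabla P_{k,j}=0$.

For (iii), let $k\le m$ and $j+2^{k+1}\le t-2^{k+4}$. Lemma 3.1(i) gives $y_i\ge\theta_{k+1}$ for all $i\le j+2^{k+1}$. All entries in (3.5) are then negative, so $P_{k,j}$ vanishes near $x$.

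Consequently, for each $k$, at most $20\cdot2^k$ indices $j$ contribute to $\Pi$ or its derivatives. This also holds for $k=m+1$, since $n<2^m$. Each contributing $P_{k,j}$ has value $\lesssim1$ and gradient $\lesssim1$, and its Hessian is $\lesssim2^k$ almost everywhere. Since $\sum_k16^{-k}4^k<\infty$, (iii) follows. □

**Lemma 3.5.** *The absolute constant $\zeta$ can be chosen so that the following hold for all $n$ and $t$.*

*(i) On $S_t$, both $\|\nabla\Phi_t\|$ and the Lipschitz constant of $\nabla\Phi_t$ are $\lesssim1$.*

*(ii) $\|\nabla\Phi_t(x)\|\ge c_1/2$ whenever $\Phi_t(x)=22$.*

*(iii) $\|\partial_t\nabla\Phi_t(x)\|\lesssim\partial_t\Phi_t(x)$ whenever $x\in S_t$ and $t$ is not an integer.*

*Proof.* By Lemma 3.4(iii), we can fix $\zeta$ so that $\zeta\Pi\le1$ and $\zeta\|\nabla\Pi\|\le c_1/2$ on $S_t$. Parts (i) and (ii) then follow from Lemmas 3.2–3.4.

Let $j-1<t<j$, where $j$ has level $k$. Then
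$$\partial_t\Phi_t=\frac{\Gamma_k}{2Z_k}\,q_j^2+\zeta\pi_j .$$
Lemma 3.4(i) controls the gradient of the second term. The first term has zero gradient unless $j$ is active. In that case $q_j'\le q_j+e^{-2k}$ by (2.2), so $q_jq_j'\le2q_j^2+e^{-4k}$. Lemmas 3.2 and 3.4(ii), together with $\Gamma_k/Z_k\le1$, give
$$\Big\|\nabla\Big(\frac{\Gamma_k}{2Z_k}q_j^2\Big)\Big\|\le14\,\frac{\Gamma_k}{Z_k}q_j^2+16\pi_j\lesssim\partial_t\Phi_t . \qquad\square$$

### 3.3. The hard operator

For $x\in\mathbb R^{5n}$, let $x^{[s]}$ be the vector obtained by setting all coordinates after the $s$th to zero.

**Proposition 3.1.** *There is an absolute constant $L_0$ with the following property. For every $n\ge3$ there are $\eta>0$ and a pseudomonotone $L_0$-Lipschitz operator $B:\mathbb R^{5n}\to\mathbb R^{5n}$ such that:*

*(i) $\|Bx\|\le1$ for all $x$, and $B$ has a zero of norm at most $L_0\sqrt n$;*

*(ii) if $0\le s\le n-3$ and $|x_i|\le\eta$ for all $i>s$, then*
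$$\|Bx\|=1,\qquad Bx=\big(B(x^{[s+4]})\big)^{[s+4]} .$$

*Proof.* Put $t(x)=\max\{t\in[0,n]:x\in S_t\}$ for $x\in S_0$, and $t(x)=0$ otherwise. Define
$$Ax=\nabla\Phi_{t(x)}(x),$$
where the gradient is taken with $t$ held fixed. Note that $\Phi_{t(x)}(x)\ge22$ if $t(x)<n$, and $\Phi_{t(x)}(x)\le22$ if $t(x)>0$.

**Claim 1.** *$A$ is pseudomonotone.*

Suppose that $\langle Ax,x'-x\rangle\ge0$ and $\langle Ax',x-x'\rangle>0$. Put $t=t(x)$ and $t'=t(x')$. Convexity gives
$$\Phi_t(x')\ge\Phi_t(x),\qquad \Phi_{t'}(x)>\Phi_{t'}(x').$$
This is impossible if $t=t'$. If $t<t'$, it contradicts $\Phi_t(x')<\Phi_{t'}(x')\le22\le\Phi_t(x)$. The case $t'<t$ is excluded in the same way.

**Claim 2.** *$A$ is Lipschitz with an absolute constant.*

Let $x,x'\in S_0$ with $t=t(x)\le t'=t(x')$. Both points lie in $S_t$, so Lemma 3.5(i) gives $\|Ax-\nabla\Phi_t(x')\|\lesssim\|x-x'\|$.

If $t<t'$, then $\Phi_{t'}(x')\le22=\Phi_t(x)$, and $x'\in S_u$ for all $u\in[t,t']$. Integrating Lemma 3.5(iii), we get
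$$\|Ax'-\nabla\Phi_t(x')\|\lesssim\Phi_{t'}(x')-\Phi_t(x')\le\Phi_t(x)-\Phi_t(x')\lesssim\|x-x'\| .$$
Outside the interior of $S_0$ we have $A=\nabla W$, which is $1$-Lipschitz. Splitting a segment at the boundary of $S_0$ completes the claim.

**Claim 3.** *If $t(x)<n$, then $\|Ax\|\ge c_2:=\min\{1,c_1/2\}$.*

For $x\in S_0$ this is Lemma 3.5(ii). For $x\notin S_0$ we have $W(x)\ge20$, so $\|Ax\|=\sqrt{2W(x)}\ge1$.

**Claim 4.** *Under the hypothesis of (ii), $t(x)<s+3$. Moreover, $Ax$ is supported in the first $s+4$ coordinates and equals $A(x^{[s+4]})$.*

Both $K$ and the cube are preserved by truncation, and the cube can absorb the tail of $x$. Hence $W(x)$ and $\nabla W(x)$ depend only on $x^{[s]}$, and $\nabla W(x)$ is supported in the first $s$ coordinates. This settles the case $x\notin S_0$.

Let $x\in S_0$, so that $x_i\ge-8$ for all $i$. Let $j$ be the odd element of $\{s+2,s+3\}$. Then $I_j=\{j-1\}$ and $q_j(x)\ge300-\eta-17>22$. Thus $t(x)<j\le s+3$.

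For $t\le s+3$, the function $Z_0$ involves only the first $s+2$ coordinates. It remains to consider $P_{k,j}$ with $j\le s+3$ and $j+2^{k+1}>s$. Put $i_0=\max\{1,s+1-j\}$, so that $s<j+i_0\le s+4$.

The coordinate entry with index $i_0$ is at least $\Theta(2-\eta)$, while the mean entry is at most $\Theta+8$. The same coordinate entry exceeds every later one by at least $\Theta(2^{-k-1}-2\eta)\ge2^{-k}$. By (2.4), the mean entry and all the later entries can be deleted. The remaining entries involve only the first $s+4$ coordinates.

The same reasoning applies to $x^{[s+4]}$. So for $t\le s+3$, the two points give the same $\Phi_t$ and the same $\nabla\Phi_t$, and this gradient is supported in the first $s+4$ coordinates. This proves the claim.

Now put $Bx=Ax/\max\{c_2,\|Ax\|\}$. This is a positive multiple of $Ax$, and it is the projection of $Ax/c_2$ onto the unit ball. So $B$ is pseudomonotone, bounded by $1$, and Lipschitz with an absolute constant. By (3.6), $B\bar x=0$, and $\|\bar x\|=\Theta\sqrt{5n}$. Claims 3 and 4 give (ii). □

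### 3.4. The lower bound and the optimal rate

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, let $\omega$ be a modulus, and let $R>0$, $N\ge1$ and $0<\kappa<1$. For every $N$-round method there is an operator $M:\mathcal H\to\mathcal H$ such that:*

*(i) $M$ is pseudomonotone, has modulus $\omega$, is sequentially weakly continuous, and has a zero in $B_{R/2}$;*

*(ii) with probability at least $1-\kappa$, the output $\hat z$ satisfies*
$$\|M\hat z\|\ge c_0\,\omega\big(R/\sqrt N\big).$$

*If $C=B_R$, then on the same event $\operatorname{gap}(\hat z)\ge\frac12c_0R\,\omega(R/\sqrt N)$.*

*Proof.* Apply Proposition 3.1 with $n=4N+3$, and put $\rho=R/(2L_0^2\sqrt n)$. Given orthonormal vectors $u_1,\dots,u_{5n}\in\mathcal H$, let $Vx=\sum_ix_iu_i$ and
$$Mz=\frac{\omega(\rho)}2\,VB\Big(\frac{V^*z}{L_0\rho}\Big). \tag{3.11}$$
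This operator is pseudomonotone and has a zero $z^*\in B_{R/2}$. It is sequentially weakly continuous, because $V^*$ has finite rank. By the concavity and monotonicity of $\omega$,
$$\|Mz-Mz'\|\le\omega(\rho)\min\{\|z-z'\|/\rho,\,1\}\le\omega(\|z-z'\|).$$
So (i) holds for every choice of the $u_i$.

Fix an orthonormal sequence $(e_i)$. We select the $u_i$ from it by simulating the method, treating its output as the only query of round $N+1$. Suppose that $u_1,\dots,u_{4(l-1)}$ have been chosen, and that the answers in the first $l-1$ rounds have been defined.

The queries of round $l$ form a random finite set, and $\langle z,e_i\rangle\to0$ for each $z\in\mathcal H$. Hence there is a nonrandom index $i_l$ such that, with probability at least $1-\kappa/(N+1)$,
$$|\langle z,e_i\rangle|\le\eta L_0\rho\quad\text{for all } i\ge i_l\text{ and all queries } z\text{ of round } l. \tag{3.12}$$
Choose $u_{4l-3},\dots,u_{4l}$ among the unused $e_i$ with $i\ge\max\{i_1,\dots,i_l\}$. For a query $z$ of round $l$, let $x$ have coordinates $\langle z,u_i\rangle/(L_0\rho)$ for $i\le4l$, and zero afterwards. Give the answer $\frac12\omega(\rho)\sum_{i\le4l}(Bx)_iu_i$.

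After round $N+1$, choose the remaining $u_i$ by the same rule. This fixes a nonrandom operator (3.11).

With probability at least $1-\kappa$, (3.12) holds in every round. On this event, Proposition 3.1(ii) applies to each query of round $l$ with $s=4(l-1)\le n-3$. The simulated answers are therefore the true values of $M$, and the simulated run coincides with the true run. In particular $\|M\hat z\|=\omega(\rho)/2$. Since $n\le7N$ and $\omega$ is concave, (ii) follows.

Finally, pseudomonotonicity and $Mz^*=0$ give $\langle M\hat z,\hat z-z^*\rangle\ge0$. For $C=B_R$ this yields
$$\operatorname{gap}(\hat z)=\langle M\hat z,\hat z\rangle+R\|M\hat z\|\ge(R-\|z^*\|)\|M\hat z\|\ge\tfrac12R\|M\hat z\| . \qquad\square$$

Let $\mathcal P$ be the class of pseudomonotone operators on $\mathcal H$ that have modulus $\omega$ and satisfy $\mathrm{VI}(C,M)\cap B_R\ne\emptyset$. Define
$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{M\in\mathcal P}\ \mathbb E\operatorname{res}(\hat z).$$

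**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, and let $C=\mathcal H$ or $C=B_R$. There is an absolute $c>0$ such that, for every modulus $\omega$, every $R>0$ and every $N\ge1$,*
$$c\,\omega\big(R/\sqrt N\big)\le\mathcal E_N\le6\,\omega\big(R/\sqrt N\big).$$
*This holds whether the infimum is taken over all $N$-round methods or only over the deterministic sequential ones. The upper bound holds for every closed convex $C$.*

*Proof.* The lower bound follows from Theorem 3.2 with $\kappa=1/2$. For $C=B_R$, use also $\operatorname{gap}\le2R\operatorname{res}$.

For the upper bound, put $\rho=2R/\sqrt N$ and $\chi=\rho/(2\omega(\rho))$. Starting from $w=0$, compute (2.1) and replace $w$ by $w-\chi\xi$. Stop and output $y$ as soon as $r<\rho$.

When $r\ge\rho$, we have $\chi\omega(r)\le r/2$. Lemma 2.1(iii) then shows that the squared distance to a fixed solution in $B_R$ drops by at least $3R^2/N$. Hence the method stops within $\lceil N/2\rceil$ trials. The last trial does not need $My$, so at most $N$ evaluations are used. At the output,
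$$\operatorname{res}(y)\le r/\chi+\omega(r)\le3\omega(\rho)\le6\,\omega(R/\sqrt N). \qquad\square$$

**Remark 3.2.** (i) The hard operators satisfy (C4), so the lower bound applies under all the hypotheses of [14].

(ii) Take $F=I$ and $x_1=0$. Then $\|x^*\|\le R$ throughout $\mathcal P$, so the constant in Theorem 3.1 is uniform over this class. Algorithm 3.1 therefore has the optimal order in $N$ for all moduli simultaneously.

(iii) For deterministic sequential methods, Theorem 3.2 already holds in dimension $21N+16$. In each round one simply chooses the new vectors $u_i$ orthogonal to all queries made so far.

(iv) As usual for minimax bounds, the hard operator depends on $N$ and on the method. The rates concern the lower-level residual. We claim no rate for $\|x_n-x^*\|$.

## 4. Examples and applications

In the setting of Theorem 3.3, let $\mathcal N(\varepsilon)$ be the least $N$ with $\mathcal E_N\le\varepsilon$.

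**Example 4.1** (Lipschitz operators)**.** For $\omega(r)=Lr$ and $\varepsilon\le LR$, the number $\mathcal N(\varepsilon)$ has order $L^2R^2/\varepsilon^2$. For monotone operators and $C=\mathcal H$, order $LR/\varepsilon$ suffices [23]. Passing from monotonicity to pseudomonotonicity thus squares the complexity. In particular, the accelerated rates of anchored methods cannot extend to the pseudomonotone class.

**Example 4.2** (Hölder operators)**.** For $\omega(r)=Hr^\nu$ with $0<\nu\le1$,
$$R^2\Big(\frac{cH}{\varepsilon}\Big)^{2/\nu}\le\mathcal N(\varepsilon)\le\Big\lceil R^2\Big(\frac{6H}{\varepsilon}\Big)^{2/\nu}\Big\rceil .$$
By the last assertion of Theorem 3.2, the same power of $\varepsilon$ is necessary for the gap on a ball. Hence the dimension-free orders $\varepsilon^{-2}$ and $\varepsilon^{-2/\nu}$ of Dang and Lan [5] are optimal in the Euclidean setting.

**Example 4.3** (A logarithmic modulus)**.** Let $R=1$. Put $\omega(r)=1/\log(e^2/r)$ for $0<r\le1$, and $\omega(r)=1/2$ for $r\ge1$. This is a modulus, and $\mathcal E_N$ has order $1/\log(2N)$. Thus $\log\mathcal N(\varepsilon)$ has order $1/\varepsilon$ as $\varepsilon\to0$. On this class every method needs exponentially many rounds in the worst case.

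## 5. Conclusions

For pseudomonotone variational inequalities on an infinite-dimensional Hilbert space or its ball $B_R$, with modulus $\omega$ and a solution of norm at most $R$, the optimal residual after $N$ evaluations has order $\omega(R/\sqrt N)$. A constant-step method of extragradient type attains this order, and neither randomization nor parallel evaluation improves it. For bilevel problems with a strongly monotone Lipschitz upper level, an Armijo method attains the same order in the best lower-level residual without knowing $\omega$, and it converges strongly under (C4). Any faster dimension-free guarantee must therefore use more than pseudomonotonicity and a modulus of continuity.

## References

[1] G. Cai, Q.L. Dong, Y. Peng, *Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators*, J. Optim. Theory Appl., **188**(2021), 447-472.

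[2] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184**(2020), 71-120.

[3] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

[4] A. Chakraborty, A. Rodomanov, S.U. Stich, A. Nedić, *Universal extra-gradient method for stochastic variational inequalities*, arXiv:2611.29407.

[5] C.D. Dang, G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl., **60**(2015), 277-310.

[6] B. de Finetti, *Sulle stratificazioni convesse*, Ann. Mat. Pura Appl., **30**(1949), 173-183.

[7] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31**(2015), 1-14.

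[8] B.S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35**(1997), 69-76.

[9] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ékonom. i Mat. Metody, **12**(1976), 747-756.

[10] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity, **8**(1992), 153-175.

[11] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15**(2004), 229-251.

[12] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, New York, Wiley, 1983.

[13] Y. Ouyang, Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., **185**(2021), 1-35.

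[14] X. Qin, A. Petruşel, B. Tan, J.C. Yao, *Efficient extragradient methods for bilevel pseudomonotone variational inequalities with non-Lipschitz operators and their applications*, Fixed Point Theory, **25**(2024), 309-332.

[15] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin, *Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators*, arXiv:2611.20296.

[16] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[17] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M.S. Alkousa, A. Titov, *Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle*, arXiv:1806.05140.

[18] D.V. Thong, Y. Shehu, O.S. Iyiola, *Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **84**(2020), 795-823.

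[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[20] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504, Amsterdam, Elsevier, 2001.

[22] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, *Polyak-type extragradient methods for monotone root-finding problems*, arXiv:2609.26581.

[23] T. Yoon, E.K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proceedings of the 38th International Conference on Machine Learning, 2021.
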